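\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Limiting Coding Gain for Demand-Weighted Average Latency in Geo-Distributed Storage Is $1+2/e$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much coding can reduce average retrieval latency in a weighted network that holds $k$ equally popular files, with room for one file per node and an arbitrary request rate at each node. As $k\to\infty$, the largest ratio between the best uncoded and the best coded average latency tends to $1+2/e\approx1.736$. The upper bound holds against nonlinear codes. We show that, for large $k$, every network has an uncoded assignment within a factor $1+2/e+\varepsilon$ of the nearest-neighbor lower bound. For polynomially bounded integer rates, it can be found in expected polynomial time. The best previous approximation factor was $3$, and approximating the best uncoded assignment within $1+2/e-\varepsilon$ is NP-hard. The proof converts a recent rounding theorem for facility location, which places a single file, into a placement of all $k$ files with no extra storage and vanishing loss. When all rates are equal, we show that the largest gain is asymptotically between $1+1/e$ and $1+2/e$.
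\end{abstract}

\section{Introduction}

A server in a geo-distributed store holds only part of the data, and it obtains the rest over links with long round-trip times. It can keep a copy of a file, or a combination of several files that helps different neighbors in different ways. Copies are simpler to read and to update, so a designer needs to know how much latency is lost by using copies alone.

We study this question in the model of Acharya, Kumar, and Cadambe~\cite{akc24}. There are $k$ files, each node of a weighted graph stores one file's worth of data, and the latency of a request is the radius that the requesting node must reach in order to decode. They observed that coding can lower the average latency: on a four-node cycle with three files, it does so by a factor $10/9$. Pathegama and Cadambe~\cite{pc26} proved that exact minimization is NP-hard and that copies are optimal on trees and some other networks. They asked for tighter bounds and for approximation algorithms in the regimes where coding does help.

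We show that, when nodes may have different request rates, the largest possible gain from coding tends to $1+2/e$ as the number of files grows. In the limit, coding can therefore save a fraction $2/(e+2)\approx42\%$ of the average latency, and no more. The same constant is the limit of efficient approximation for uncoded assignments. Section~\ref{sec:lower} gives the extremal networks and the hardness result.

The main work is the upper bound (Section~\ref{sec:upper}), which holds for every network, however large it is compared with $k$. We start from a recent rounding theorem for facility location~\cite{openai,hmm}. It gives a random set of locations for \emph{one} file that uses each node with probability $1/k$ and loses a factor $1+2/e$. We need $k$ such sets that are disjoint. Independent samples do not work, since a constant fraction of the nodes would be chosen more than once. Nor is it enough to place almost all the files well.

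\begin{example}\label{ex:tight}
Suppose that $k-1$ nodes are very close together, one further node lies at distance $1$ from them, and all other nodes are very far away. The nodes of the cluster can have average latency about $1/k$. To achieve this, the cluster must store precisely the $k-1$ files that the outside node does not. A single repetition among these $k$ nodes increases the average latency by an arbitrarily large factor.
\end{example}

Our construction has two stages. The first packs the files one at a time, rounding on a small random sample of the unused nodes. The second repairs nearly full clusters such as the one in Example~\ref{ex:tight}, at negligible cost to the other nodes.

\subsection{Related Work}

The nearest-neighbor lower bound is due to~\cite{akc24}, which also characterizes when copies attain it. Nonuniform demands were introduced in~\cite{akc25}. Our setting is the case in which the rate depends on the node but not on the file. The results of~\cite{akc24,pc26,akc25} concern exact optimality, and do not give a general bound on the gain from coding.

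The uncoded problem is the homogeneous case of metric data placement~\cite{brs}. Etesami~\cite{ete20} gave a $3$-approximation for this case, which is the best earlier factor we know of; see also the summary in~\cite{ete26}, where the general problem is approximated within $1+2e$. Ko and Rubenstein~\cite{ko} obtained a factor $3$ for the largest latency at each node.

For a single file, Byrka et al.~\cite{byrka} introduced an iterative rounding with factor $2$. OpenAI~\cite{openai} improved the factor to $1+2/e+\varepsilon$, and Hajiaghayi, Mahdian, and Mirrokni~\cite{hmm} gave the version that we use. The constant in our upper bound comes from these works. Our contribution is to show that it survives when $k$ files compete for nodes of unit capacity.

Our first stage is in the spirit of the semi-random method~\cite{rodl}. The second uses well-separated centers as in~\cite{cgts}. The idea of tying the deficit of a cluster to the nodes that supply it appears, for fractional solutions, in~\cite[Sec.~3]{openai}. Our extremal networks adapt the set systems of Guha and Khuller~\cite{gk}. Our hardness proof adapts the coverage reductions of~\cite{feige,fhks,klmm}.

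\section{System Model and Latency Metrics}\label{sec:model}

A network is a connected graph $G$ with positive edge weights on a set $V$ of $n>k\ge2$ nodes. We write $\tau$ for its shortest-path metric and $B(v,r)$ for the closed ball of radius $r$ around $v$. We put $\tau(v,S)=\min_{u\in S}\tau(v,u)$, with $\tau(v,\emptyset)=\infty$.

The files $W_1,\dots,W_k$ take arbitrary values in a finite alphabet with at least two elements. An \emph{assignment} $X$ stores at each node one symbol of this alphabet. The symbol may be any function of the files, provided that all the symbols together determine all the files. The latency $\ell^{(v)}_c$ is the least $r$ such that the symbols in $B(v,r)$ determine $W_c$. An \emph{uncoded} assignment is a surjection $\phi:V\to[k]$, where node $u$ stores $W_{\phi(u)}$. In this case $\ell^{(v)}_c=\tau(v,\phi^{-1}(c))$.

Each node has a \emph{demand} $w_v\ge0$, and not all demands are zero. The average latency is
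\[
L_w(X)=\frac{1}{k\sum_v w_v}\sum_{v\in V}w_v\sum_{c=1}^k\ell^{(v)}_c .
\]
Equal demands give the objective $L_{\rm avg}$ of~\cite{akc24,pc26}.

\paragraph{The nearest-neighbor bound}
For each $v$, fix an ordering of $V$ by distance from $v$. Let $\lambda^{(v)}_j$ be the distance to the $j$-th node, so that $\lambda^{(v)}_1=0$. Fewer than $j$ symbols cannot determine $j$ files, so the $j$-th smallest latency at $v$ is at least $\lambda^{(v)}_j$. As in~\cite{akc24}, every assignment therefore satisfies
\begin{equation}\label{eq:lb}
L_w(X)\ \ge\ \Lambda_w:=\frac{1}{k\sum_v w_v}\sum_{v\in V}w_v\sum_{j=1}^k\lambda^{(v)}_j .
\end{equation}
We will also use the following consequence of the triangle inequality:
\begin{equation}\label{eq:lip}
\lambda^{(z)}_j\le\lambda^{(v)}_j+\tau(v,z).
\end{equation}

\paragraph{Coding gain}
The quantity that we wish to determine is the following.

\begin{definition}
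The \emph{coding gain} of $(G,w,k)$ is the minimum of $L_w$ over uncoded assignments, divided by the infimum of $L_w$ over all assignments and all alphabets. Let $\Gamma_k$ be its supremum over all $G$ and $w$. Let $\Gamma^{\rm eq}_k$ be its supremum over all $G$ with equal demands.
\end{definition}

\begin{theorem}\label{thm:main}
We have $\lim_{k\to\infty}\Gamma_k=1+2/e$. For equal demands,
\[
1+1/e\le\liminf_{k\to\infty}\Gamma^{\rm eq}_k\le\limsup_{k\to\infty}\Gamma^{\rm eq}_k\le1+2/e .
\]
\end{theorem}

The lower bounds are Theorem~\ref{thm:gain}. The upper bounds follow from Theorem~\ref{thm:upper} and~\eqref{eq:lb}.

\section{Limits of Uncoded Assignments}\label{sec:lower}

We first show that coding can gain a factor approaching $1+2/e$, and that the same factor is a computational barrier for uncoded assignments.

\begin{theorem}\label{thm:gain}
We have $\liminf_k\Gamma_k\ge1+2/e$ and $\liminf_k\Gamma^{\rm eq}_k\ge1+1/e$.
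\end{theorem}

\begin{theorem}\label{thm:hard}
Fix a small $\varepsilon>0$ and an integer $k_0$. It is NP-hard to approximate the best uncoded average latency within $1+2/e-\varepsilon$, when demands lie in $\{0,1\}$ and $k\ge k_0$ is part of the input. With equal demands, there is a fixed $k\ge k_0$ for which the factor $1+1/e-\varepsilon$ is NP-hard.
\end{theorem}

Both proofs use \emph{two-layer networks}. The nodes are divided into \emph{servers} and \emph{clients}, and all of them have storage. Some client--server pairs are \emph{linked} by edges of weight $1$. Every other pair of nodes has an edge of weight $3$, so no latency exceeds $3$. Under an uncoded assignment, a client \emph{misses} a file if no server linked to it stores that file.

\begin{lemma}\label{lem:layer}
Suppose that a two-layer network has $N$ clients, and that every uncoded assignment misses at least a fraction $\mu$ of the client--file pairs.
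\begin{itemize}
\item[(a)] If clients have demand $1$ and servers have demand $0$, every uncoded assignment has $L_w\ge1+2\mu-3N/k$.
\item[(b)] If every client is replaced by the same number of copies, so that servers form at most a fraction $\eta$ of the nodes, every uncoded assignment has $L_{\rm avg}\ge(1-\eta)(1+\mu-2/k)$.
\end{itemize}
\end{lemma}

\begin{proof}
The unit edges form a bipartite graph, so a client is at distance $3$ from every server not linked to it. At most $N$ files are stored at clients. Any other file has latency at least $1$ at each client, and latency $3$ if it is missed. This proves (a). In (b), any file other than the one a client stores has latency at least $1$ at that client, and at least $2$ if it is missed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gain}]
Fix $h\ge3$. Put $q=h^2$ and $M=\lceil k/h\rceil$. Take $q$ groups of $M$ servers. For each set of $h$ groups, create a client linked to all their servers. The number of clients, $N=\binom qh$, does not depend on $k$.

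Each client is linked to at least $k$ servers. A Reed--Solomon code of dimension $k$ on all the nodes therefore gives every client latency at most $1$ for every file. This remains true when clients are copied.

Now consider an uncoded assignment. A file that appears in $t$ groups is missed by a fraction
\[
\binom{q-t}{h}\Big/\binom qh\ \ge\ \Big(\max\Big\{0,\,1-\frac{t}{q-h}\Big\}\Big)^h
\]
of the clients. The right side is convex and nonincreasing in $t$. The mean of $t$ over the files is at most $qM/k$, which tends to $h$. By Jensen's inequality, Lemma~\ref{lem:layer} applies with $\mu=(1-\frac1{h-1})^h-o(1)$ as $k\to\infty$. In case (a) the code has $L_w\le1$, and in case (b) it has $L_{\rm avg}\le1+2\eta$. Let $k\to\infty$, and then let $\eta\to0$ and $h\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
For some constant $\gamma>0$, it is NP-hard to distinguish $3$-colorable $5$-regular graphs from those in which every $3$-coloring leaves at least a fraction $\gamma$ of the edges monochromatic~\cite{fhks}. Given such a graph, consider the following game. One prover receives a uniform $t$-tuple $a$ of edges. It answers with a \emph{label} $\sigma$, which is a proper coloring of each edge separately, so there are $6^t$ labels. The other prover receives a tuple $b$ consisting of a uniform endpoint of each edge, written $b\sim a$, and answers with an element of $[3]^t$. They win if this answer equals the restriction $\sigma|_b$. By parallel repetition~\cite{raz}, for every $\xi>0$ there is a constant $t$ for which they win with probability at most $\xi$ on no-instances.

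Create $M$ servers for each pair $(a,\sigma)$, and let $k=6^tM$. For a constant $h$, create a client for each tuple $(b,a_1,\dots,a_h,x)$ with $b\sim a_i$ for all $i$ and $x:[3]^t\to[h]$. Link this client to the servers of $(a_i,\sigma)$ whenever $x(\sigma|_b)=i$.

Suppose that the graph has a proper coloring $\chi$. Index the files by pairs $(g,j)\in S_3^t\times[M]$, where $g$ permutes the colors in each coordinate. Every label of $a$ equals $g\chi(a)$ for exactly one $g$. Store file $(g,j)$ on the $j$-th server of $(a,g\chi(a))$, for every $a$. A client finds this file at a server of $a_i$, where $i=x(g\chi(b))$. Hence all client latencies are at most $1$.

Now take a no-instance and any uncoded assignment. Let $\mathcal L_c(a)$ be the set of labels $\sigma$ such that some server of $(a,\sigma)$ stores file $c$. For each $a$, the mean of $|\mathcal L_c(a)|$ over $c$ is at most $1$. Choose a file $c$ and a client uniformly. Call it a \emph{conflict} if, for some $i\ne j$, a label in $\mathcal L_c(a_i)$ and a label in $\mathcal L_c(a_j)$ have the same restriction to $b$. For every $\Delta\ge1$,
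\[
\Pr[\text{conflict}]\le h/\Delta+h^2\Delta^2\xi .
\]
Indeed, the first term bounds the probability that one of the $h$ lists has more than $\Delta$ labels. For the second term, fix $c$. Let the first prover answer with a random label of $\mathcal L_c(a)$. Let the second choose a uniform $a'$ with $b\sim a'$ and restrict a random label of $\mathcal L_c(a')$. A prover whose list is empty answers arbitrarily. By regularity, $(b,a,a')$ has the distribution of $(b,a_i,a_j)$. Given a conflict between two lists of size at most $\Delta$, the provers win with probability at least $\Delta^{-2}$. Each pair $i,j$ thus contributes at most $\Delta^2\xi$.

Without a conflict, each restricted label forbids just one value of one coordinate of $x$. The file is then missed with probability at least $(1-1/h)^{\sum_i|\mathcal L_c(a_i)|}$ over $x$. By Jensen's inequality, the fraction of missed pairs is at least
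\[
(1-1/h)^h-h/\Delta-h^2\Delta^2\xi .
\]
Choosing $h$, then $\Delta$, then $\xi$ makes this arbitrarily close to $1/e$.

The number $N$ of clients is polynomial and does not depend on $M$. For the first claim, take $M$ to be a large constant multiple of $N$ and apply Lemma~\ref{lem:layer}(a). For the second, take $M$ to be a large constant and apply part (b) with a small constant $\eta$. Yes-instances then have $L_{\rm avg}\le1+2\eta$.
\end{proof}

\section{Uncoded Assignments on Arbitrary Networks}\label{sec:upper}

We now show that, for large $k$, no network is substantially worse for uncoded storage than those of Section~\ref{sec:lower}.

\begin{theorem}\label{thm:upper}
For every $\varepsilon\in(0,1)$ there is $k_0=\exp\exp O(\varepsilon^{-4})$ such that the following holds. For every $k\ge k_0$, every network, and all demands, some uncoded assignment $\psi$ satisfies
\[
L_w(\psi)\le(1+2/e+\varepsilon)\,\Lambda_w .
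\]
For rational edge weights and integer demands, such an assignment can be found in expected time polynomial in the input length and $\sum_v w_v$.
\end{theorem}

There are finitely many uncoded assignments, and both sides are continuous in the edge weights and demands. We may therefore assume rational edge weights and, after scaling, integer demands. We may also assume that $1/\varepsilon\ge10$ is an integer, and prove the bound with $15\varepsilon$ in place of $\varepsilon$. Fix a rational $\beta$ with
\[
1+2/e<\beta\le1+2/e+\varepsilon<2 .
\]

\subsection{Placing one file}

We use the following result, which builds on~\cite{byrka,openai}.

\begin{theorem}[{\cite[Theorem~4.1]{hmm}}]\label{thm:hmm}
Let facilities $U$ and clients $J$ lie in a finite rational metric space, possibly sharing locations. Let $f_u\ge0$ and $0\le x_{uv}\le y_u\le1$ be rational, with $\sum_{u\in U}x_{uv}=1$ for every $v\in J$. A deterministic polynomial-time algorithm finds a nonempty $S\subseteq U$ with
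\[
\sum_{u\in S}f_u+\sum_{v\in J}\tau(v,S)\le\sum_{u\in U}f_uy_u+(1+2/e)\sum_{u,v}x_{uv}\tau(u,v).
\]
\end{theorem}

A standard duality argument~\cite{cv} turns this into a random set with prescribed marginals.

\begin{lemma}\label{lem:one}
Let $K\ge2$ be an integer, let $U\subseteq V$, and let $J$ be a set of nodes with positive demands. Suppose that each $v\in J$ has a set $U_v\subseteq U$ with $|U_v|\ge K$. There is a random $S\subseteq U$ such that $\Pr[u\in S]=1/K$ for all $u\in U$, and
\[
\E\sum_{v\in J}w_v\tau(v,S)\le\frac\beta K\sum_{v\in J}w_v\sum_{u\in U_v}\tau(v,u).
\]
It can be sampled in expected time polynomial in the input length and $\sum_vw_v$.
\end{lemma}

\begin{proof}
If $J$ is empty, sample the nodes independently. Otherwise replace each $v\in J$ by $w_v$ clients at its location. Put $y_u=1/K$. Put $x_{uv}=1/|U_v|$ for $u\in U_v$, and $x_{uv}=0$ elsewhere. Let $\Phi>0$ be the fractional connection cost. It is enough to achieve expected cost at most $\beta\Phi$, where ${\rm cost}(S)=\sum_{v\in J} w_v\tau(v,S)$.

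Consider the following system in the variables $(a,f)$:
\[
f\ge0,\qquad a-\frac1K\sum_{u\in U}f_u\ge\beta\Phi,\qquad
a\le\sum_{u\in S}f_u+{\rm cost}(S)\quad(\emptyset\ne S\subseteq U).
\]
At any rational point satisfying the first two conditions, Theorem~\ref{thm:hmm} finds a violated constraint of the third kind. The system is thus infeasible, and the ellipsoid method finds a family $\mathcal S$ of polynomially many sets whose constraints already make it so. Hence the maximum of $a-\frac1K\sum_uf_u$, subject to $f\ge0$ and the constraints of $\mathcal S$, is less than $\beta\Phi$. The dual linear program gives a distribution on $\mathcal S$ with marginals at most $1/K$ and expected cost less than $\beta\Phi$. Finally, add each absent node with the probability that raises its marginal to $1/K$. This cannot increase the cost.
\end{proof}

\subsection{Packing the files}

Let $\delta\le1/20$ be the reciprocal of an integer, and suppose that $k\ge4\delta^{-7}$. We choose $\delta$ in Section~\ref{sec:finish}. Put
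\[
s=\lceil\delta k\rceil\le k/10,\qquad m=k-s,\qquad K=\delta^{-3},\qquad \rho_v=\lambda^{(v)}_m .
\]
Note that $s\ge4K^2$. The \emph{core} $C_v$ consists of the first $m$ nodes in the ordering of $v$. The \emph{tail} of $v$ consists of the next $s$ nodes.

The next lemma controls latencies only up to a cap. It also shows that two given nodes rarely receive the same file, which the repair will need.

\begin{lemma}\label{lem:pack}
There is a random map $\phi:V\to[k]$, not necessarily surjective, with the following properties.
\begin{itemize}
\item[(a)] For distinct nodes $u,u'$, we have $\Pr[\phi(u)=\phi(u')]\le2K/k$.
\item[(b)] For any caps $\theta_v\ge0$,
\[
\E\sum_vw_v\sum_{c=1}^k\min\{\tau(v,\phi^{-1}(c)),\theta_v\}
\le\sum_vw_v\Big(\beta\sum_{j=1}^m\lambda^{(v)}_j+5s\theta_v\Big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Put $k'=k-2s$ and $p_c=1/(k'-c+1)$. All nodes start empty. For $c=1,\dots,k-3s$, perform the following round.
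\begin{itemize}
\item Each empty node independently becomes a \emph{candidate} for this round with probability $Kp_c$. This is at most $K/s\le1$.
\item A node $v$ is \emph{supplied} if $C_v$ contains at least $K$ candidates. Apply Lemma~\ref{lem:one} with $U$ the set of candidates, $J$ the set of supplied nodes of positive demand, and $U_v=U\cap C_v$. Store file $c$ on the resulting set.
\end{itemize}
After the last round, give each empty node an independent uniform file.

Whatever the history, an empty node is filled in round $c$ with probability exactly $p_c$. A given node is therefore empty at the start of round $c$ with probability $\prod_{b<c}(1-p_b)=1/(k'p_c)$. Hence
\begin{equation}\label{eq:first}
\Pr[u\text{ is a candidate in round }c]=K/k' .
\end{equation}

Two empty nodes can both be filled in round $b$ only if both become candidates. Whatever the history, both are thus filled with probability at most $(Kp_b)^2/K=Kp_b^2$. They both remain empty with probability at most
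\[
1-2p_b+Kp_b^2\le(1-p_b)^2\Big(1+\frac{K}{(k'-b)^2}\Big).
\]
For $b<c\le k-3s$ we have $k'-b\ge s+1$. The product of the last factors over $b<c$ is therefore at most $e^{K/s}\le1+1/K$. This gives
\begin{equation}\label{eq:second}
\Pr[u\text{ and }u'\text{ are candidates in round }c]\le(1+1/K)(K/k')^2 .
\end{equation}

By~\eqref{eq:second}, both nodes are filled in round $c$ with probability at most $(K+1)/k'^2$. If either one is still empty after the last round, their files agree with probability $1/k$. Since $k'\ge0.8k$, the total is at most $(K+1)/k'+1/k\le2K/k$. This proves (a).

For (b), let $Z$ count the candidates in $C_v$ in a given round. By~\eqref{eq:first}, its mean is $\mu=mK/k'\ge K$, and $\mu-K=\mu s/m\ge\delta\mu$. By~\eqref{eq:second}, its variance is at most $\mu+\mu^2/K\le2\mu^2/K$. Chebyshev's inequality gives
\[
\Pr[Z<K]\le\frac{2}{K\delta^2}=2\delta .
\]
The expected number of rounds in which $v$ is not supplied is thus at most $2s$. Another $3s$ files have no round. We charge $\theta_v$ for each of these files.

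In any one round, Lemma~\ref{lem:one} and~\eqref{eq:first} bound the expected cost of the supplied nodes by
\[
\frac\beta K\sum_vw_v\sum_{u\in C_v}\frac{K}{k'}\,\tau(v,u)=\frac{\beta}{k'}\sum_vw_v\sum_{j=1}^m\lambda^{(v)}_j .
\]
There are fewer than $k'$ rounds, and (b) follows.
\end{proof}

\subsection{Repairing the assignment}

We next remove the caps. The repair takes place around well-separated centers, whose choice does not depend on $\phi$. Put
\[
T=3/\varepsilon^2,\qquad\theta_v=2T\rho_v .
\]
Scan the nodes in nondecreasing order of $\rho_v$. Make $v$ a \emph{center} unless an earlier center lies within distance $T\rho_v$. Distinct centers then satisfy $\tau(z,z')>T\max\{\rho_z,\rho_{z'}\}$.

Let $z(v)$ be a center nearest to $v$. We claim that
\begin{equation}\label{eq:center}
\tau(v,z(v))\le T\rho_v,\qquad\rho_{z(v)}\le2\rho_v .
\end{equation}
Indeed, the scan provides a center $z'$ with $\rho_{z'}\le\rho_v$ and $\tau(v,z')\le T\rho_v$. If $z(v)\ne z'$, then $T\rho_{z(v)}<\tau(z(v),z')\le2T\rho_v$.

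For a center $z$, let $p(z)$ be a nearest other center, and put $I_z=\tau(z,p(z))$. If $z$ is the only center, put $I_z=\infty$ and ignore all conditions that involve $p(z)$. Define the \emph{inner ball} and the \emph{territory} of $z$ by
\[
B_z=B(z,3\rho_z/\varepsilon),\qquad Q_z=B(z,\varepsilon I_z).
\]
Since $I_z>T\rho_z$, we have $C_z\subseteq B_z\subseteq Q_z$. Territories are disjoint, because $I_z,I_{z'}\le\tau(z,z')$.

A node in the tail of $z$ is \emph{local} if it lies in $Q_z$, \emph{foreign} if it lies in another territory, and \emph{free} otherwise. Let $O_z$ be the set of local tail nodes, and let $e_z$ be the number of free ones. Given a map $\phi$, let $F_z$ be the set of files on the free tail nodes. Then $r_z=e_z-|F_z|$ counts the repetitions among them. With only one center, $e_z=r_z=0$, and we read $I_zr_z$ as $0$.

\begin{lemma}\label{lem:repair}
From any map $\phi:V\to[k]$, one can compute in polynomial time an uncoded assignment $\psi$ such that, for every node $v$ and $z=z(v)$,
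\[
\sum_{c=1}^k\tau(v,\psi^{-1}(c))\le(1+5\varepsilon)\Big(\sum_{c=1}^k\min\{\tau(v,\phi^{-1}(c)),\theta_v\}+\sum_{j=m+1}^k\lambda^{(v)}_j\Big)+4s\theta_v+2I_zr_z .
\]
\end{lemma}

\begin{proof}
We first choose, for each center $z$, a set $D_z$ of $s$ files that its inner ball is allowed to lack. We require
\[
D_z=F_z\cup H_z,\qquad H_z\cap F_z=\emptyset,\qquad H_z\cap D_{p(z)}=\emptyset .
\]
The graph with edges $\{z,p(z)\}$ has at most one cycle in each component, so it has a proper $3$-coloring. Split $[k]$ into three palettes, one for each color, each with at least $3s$ files. Let $H_z$ consist of $s-|F_z|$ files from the palette of $z$ that avoid $F_z\cup F_{p(z)}$. Since $z$ and $p(z)$ use different palettes, the requirements hold.

For each center $z$, make two changes inside $Q_z$.
\begin{itemize}
\item Overwrite the nodes of $O_z$ with distinct files of $H_z$. This is possible because $|O_z|\le s-e_z\le|H_z|$.
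\item Let $M_z=[k]\setminus\big(D_z\cup\phi(B_z\setminus O_z)\big)$. In $C_z$, protect one copy of each file of $\phi(C_z)\setminus D_z$. Overwrite $|M_z|$ unprotected nodes of $C_z$ with the files of $M_z$.
\end{itemize}
There are enough unprotected nodes, because $M_z$ and $\phi(C_z)\setminus D_z$ are disjoint subsets of $[k]\setminus D_z$, which has $m=|C_z|$ elements. Let $\psi$ be the resulting map. Nodes outside the territories are unchanged, and
\begin{equation}\label{eq:full}
\psi(B_z)\supseteq[k]\setminus D_z\quad\text{for every center }z .
\end{equation}

Fix $v$, put $z=z(v)$, and write
\[
a_c=\min\{\tau(v,\phi^{-1}(c)),\theta_v\},\qquad b_c=\tau(v,\psi^{-1}(c)).
\]

\emph{Files in $D_z$.} We match these files with the $s$ tail nodes of $z$. Match each local node with its new file. Match each file of $F_z$ with one free node that stores it. The foreign nodes and $r_z$ free nodes remain, and we match them with the remaining files, all of which belong to $H_z$.

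By~\eqref{eq:full}, every file of $H_z$ is stored in $B_{p(z)}$. Since $I_{p(z)}\le I_z$, it lies within $(1+\varepsilon)I_z$ of $z$. A foreign node in $Q_{z'}$ has distance at least $(1-\varepsilon)\tau(z,z')\ge(1-\varepsilon)I_z$ from $z$. Therefore
\[
\sum_{c\in D_z}\tau(z,\psi^{-1}(c))\le(1+3\varepsilon)\sum_{j=m+1}^k\lambda^{(z)}_j+2I_zr_z .
\]
Together with~\eqref{eq:full}, this shows that $\psi$ is surjective. Using~\eqref{eq:lip} and $\tau(v,z)\le\theta_v/2$, we obtain
\begin{equation}\label{eq:tail}
\sum_{c\in D_z}b_c\le(1+3\varepsilon)\sum_{j=m+1}^k\lambda^{(v)}_j+2s\theta_v+2I_zr_z .
\end{equation}

\emph{Files outside $D_z$.} By~\eqref{eq:center} and~\eqref{eq:full}, each such file has $b_c\le T\rho_v+6\rho_v/\varepsilon\le\theta_v$. If $b_c>a_c$, then $a_c<\theta_v$. In that case $a_c=\tau(v,u_c)$ for a node $u_c$ that stored $c$ and was overwritten. Distinct files have distinct nodes $u_c$. There are three cases.

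\emph{Case 1: $u_c\in Q_{z'}$ for a center $z'\ne z$.} Put $d=\tau(v,z')$. Since $z$ is a nearest center, $\tau(v,z)\le d$ and $I_z,I_{z'}\le2d$. Hence $a_c\ge(1-2\varepsilon)d$, while~\eqref{eq:full} gives $b_c\le(1+2\varepsilon)d$. Thus $b_c\le(1+5\varepsilon)a_c$.

\emph{Case 2: $u_c\in O_z$.} There are at most $s$ such files, and their total increase is at most $s\theta_v$.

\emph{Case 3: $u_c\in C_z$.} There are at most $|M_z|$ such files. Each has a protected copy in $C_z$, so $b_c\le a_c+2\rho_z$. If $\tau(v,z)\ge\rho_z/\varepsilon$, then $a_c\ge(1/\varepsilon-1)\rho_z$, and again $b_c\le(1+5\varepsilon)a_c$.

If instead $\tau(v,z)<\rho_z/\varepsilon$, the files newly brought into the core pay for the increase. All but at most $s$ files $c'\in M_z$ lie outside $\phi(O_z)$, and these were absent from the whole of $B_z$. As $\theta_v\ge T\rho_z$, each of them satisfies
\[
a_{c'}\ge2\rho_z/\varepsilon,\qquad b_{c'}\le\rho_z/\varepsilon+\rho_z .
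\]
In particular $b_{c'}\le a_{c'}-2\rho_z$. These files lie outside $D_z$, and none of them falls under Cases 1--3. The net increase over them and the files of Case 3 is at most $2s\rho_z\le s\theta_v$.

Combining the cases gives $\sum_{c\notin D_z}b_c\le(1+5\varepsilon)\sum_{c\notin D_z}a_c+2s\theta_v$. Adding~\eqref{eq:tail} completes the proof.
\end{proof}

\subsection{Choosing the size of the tails}\label{sec:finish}

The error terms $s\theta_v$ and $I_zr_z$ need not be small for any particular $\delta$. We charge them to one window of ranks in~\eqref{eq:lb}, and choose $\delta$ so that this window contributes little.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Suppose that $\delta\le\varepsilon^2/4$. Draw $\phi$ from Lemma~\ref{lem:pack} and repair it by Lemma~\ref{lem:repair}. Put
\[
s'=\lceil\delta^4k\rceil,\qquad R_v=\sum_{j=k-s+1}^{k-s'}\lambda^{(v)}_j .
\]
We have $s'\le2\delta^4k\le s/2$, and every term of $R_v$ is at least $\rho_v$. Hence
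\begin{equation}\label{eq:window}
s\theta_v\le12\,\varepsilon^{-2}R_v .
\end{equation}

We next bound $\E[I_zr_z]$, for which we may assume that there are at least two centers. Each of the $e_z$ free tail nodes lies farther than $\varepsilon I_z$ from $z$, and $e_z$ does not depend on $\phi$.

Suppose first that $e_z\le2s'$. The number $r_z$ is at most the number of pairs of free tail nodes with the same file. By Lemma~\ref{lem:pack}(a),
\[
\E r_z\le e_z^2K/k\le4\delta e_z\le\varepsilon^2e_z,
\qquad\text{so}\qquad
\E[I_zr_z]\le\varepsilon\sum_{j=m+1}^k\lambda^{(z)}_j .
\]
If $e_z>2s'$, then at least half of the free tail nodes have rank at most $k-s'$ in the ordering of $z$. In this case
\[
I_zr_z\le I_ze_z\le\frac2\varepsilon R_z .
\]
For $z=z(v)$, inequalities~\eqref{eq:lip} and~\eqref{eq:center} now give, in both cases,
\begin{equation}\label{eq:coll}
\E[I_zr_z]\le\varepsilon\sum_{j=m+1}^k\lambda^{(v)}_j+\frac{2R_v+s\theta_v}{\varepsilon}.
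\end{equation}

Write $\Sigma=\sum_vw_v\sum_{j\le k}\lambda^{(v)}_j$. Combine Lemma~\ref{lem:repair}, Lemma~\ref{lem:pack}(b), and~\eqref{eq:coll}. Apart from the terms in $R_v$ and $s\theta_v$, each $\lambda^{(v)}_j$ receives a coefficient of at most $(1+5\varepsilon)\beta+2\varepsilon\le\beta+12\varepsilon$. The coefficient of $R_v$ is $4/\varepsilon$. That of $s\theta_v$ is $5(1+5\varepsilon)+4+2/\varepsilon\le4/\varepsilon$. By~\eqref{eq:window},
\begin{equation}\label{eq:total}
\E\sum_vw_v\sum_{c=1}^k\tau(v,\psi^{-1}(c))\le(\beta+12\varepsilon)\Sigma+50\,\varepsilon^{-3}\sum_vw_vR_v .
\end{equation}

Now let $N=50\varepsilon^{-4}$, $\delta_1=\varepsilon^2/4$, and $\delta_{i+1}=\delta_i^4$. Put
\[
k_0=4\delta_N^{-7}=\exp\exp O(\varepsilon^{-4}).
\]
For $k\ge k_0$, each of $\delta_1,\dots,\delta_N$ is an admissible value of $\delta$. The corresponding windows
\[
k-\lceil\delta_ik\rceil<j\le k-\lceil\delta_{i+1}k\rceil
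\]
are disjoint. For one of them, therefore, $\sum_vw_vR_v\le\Sigma/N$. With this choice,~\eqref{eq:total} yields
\[
\E L_w(\psi)\le(\beta+13\varepsilon)\Lambda_w\le(1+2/e+14\varepsilon)\Lambda_w .
\]

The choice of $\delta$ is computed directly from the distances. The construction then uses fewer than $k$ calls to Lemma~\ref{lem:one} and one repair. By Markov's inequality, it returns an assignment with $L_w(\psi)\le(\beta+14\varepsilon)\Lambda_w$ with probability $\Omega(\varepsilon)$. We can test this inequality and repeat until it holds.
\end{proof}

The guarantee also holds at each node separately, in expectation, by a distribution that does not depend on the demands.

\begin{corollary}
For $k\ge k_0(\varepsilon)$, every network has a distribution on uncoded assignments such that, for every node $v$,
\[
\E\sum_{c=1}^k\ell^{(v)}_c\le(1+2/e+\varepsilon)\sum_{j=1}^k\lambda^{(v)}_j .
\]
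No constant below $1+2/e$ has this property for all large $k$.
\end{corollary}

\begin{proof}
Consider the finite game in which one player picks an uncoded assignment and the other picks a node $v$. The first pays $\sum_c\ell^{(v)}_c-(1+2/e+\varepsilon)\sum_{j\le k}\lambda^{(v)}_j$. By Theorem~\ref{thm:upper}, every distribution on nodes has a response with nonpositive expected payment. The minimax theorem gives the required distribution. For the last claim, average over the clients in the networks of Theorem~\ref{thm:gain}.
\end{proof}

\begin{remark}
The value $1+2/e$ enters the upper bound only through Theorem~\ref{thm:hmm}. Suppose that theorem holds with a smaller factor $\beta_0\ge1$ whenever facilities and clients lie in a given network. Then the same proof gives the factor $\beta_0+\varepsilon$ on that network, with the same $k_0$.
\end{remark}

\section{Discussion and Future Work}

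For many equally popular files and arbitrary node demands, three quantities have the same limit $1+2/e$. They are the largest gain from coding, the largest gap between uncoded storage and the bound~\eqref{eq:lb}, and, unless ${\rm NP}\subseteq{\rm BPP}$, the best efficiently achievable approximation factor for uncoded storage with polynomially bounded integer demands. By~\eqref{eq:lb}, our algorithm also approximates the best \emph{coded} latency within $1+2/e+\varepsilon$. The hardness result does not apply to algorithms that may output codes, and these might do better.

Two questions remain open. For equal demands, our bounds leave the interval $[1+1/e,\,1+2/e]$. We expect the lower endpoint to be correct, since a large population of clients then brings a large amount of storage with it. Also, our error term is $O((\log\log k)^{-1/4})$, so the theorem says little about small $k$. We do not know whether $\Gamma_k\le1+2/e$ for every $k$.

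\end{document}
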